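# Hard Instances for the Random Scaling Algorithm for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li's 1.488-approximation algorithm for the metric uncapacitated facility location (UFL) problem runs either the greedy algorithm of Jain, Mahdian and Saberi or Byrka's LP rounding with a random scaling factor $\gamma$. We construct hard instances for these algorithms as published, without post-processing. With Li's distribution, the approximation ratio exceeds 1.481. No distribution achieves 1.47, even one chosen after seeing the instance, so the method cannot reach the approximation threshold 1.463. Without the greedy algorithm, the best ratio achievable by a random $\gamma$ lies between 1.489 and 1.52. For a fixed $\gamma\in(1,2]$, the ratio of the rounding is exactly $\max\{\gamma,1+e^{-1}+e^{-\gamma}\}$. All our instances have a unique optimal LP solution.

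*Keywords:* Approximation, Facility Location Problem, Lower Bounds

## 1. Introduction

This paper studies the limits of random scaling for the metric uncapacitated facility location (UFL) problem. An instance consists of facilities $\mathcal F$ with opening costs $f_i$, clients $\mathcal C$, and a metric $d$ on $\mathcal F\cup\mathcal C$. A solution opens some facilities and pays for them, and each client pays its distance to the nearest open facility. We write OPT for the minimum cost.

Chudak and Shmoys [6] introduced clustered randomized rounding for UFL, and Sviridenko [13] obtained ratio 1.582 by scaling the LP solution by a random factor. Byrka and Aardal [2] analyzed the rounding $A_1(\gamma)$ with a fixed scaling factor $\gamma$. Mixing it with the greedy algorithm $A_2$ of Jain, Mahdian and Saberi [10] gave them ratio 1.5. Byrka, Ghodsi and Srinivasan [3] gave the bound 1.575 for $A_1(\gamma)$ alone, and proposed a random $\gamma$ as a route to the optimal ratio. Li [11] reached 1.488 with a random $\gamma$ together with $A_2$.

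On the side of lower bounds, Guha and Khuller [7] proved hardness of approximation below $1.463\ldots$. This threshold has now been attained by different algorithms. Byrka et al. [4] observed that a $k$-median result of OpenAI comes within any $\epsilon>0$ of it, and Hajiaghayi, Mahdian and Mirrokni [8] removed the $\epsilon$.

These results do not say whether the older and simpler algorithms were already optimal. Byrka and Aardal, who had found hard instances [1] for the algorithm of Mahdian, Ye and Zhang [12], asked whether a better analysis of $A_1(\gamma)$ could reach 1.463. They left the construction of hard instances open [2, Section 8]. Computations in [11] and [5] indicate that 1.488 is essentially the best consequence of Li's upper bounds, but they concern those bounds and not the costs that the algorithms incur. We know of no earlier lower bound above 1.463 for random scaling. We show

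**Theorem 1.** *For each of the following statements there is a metric UFL instance, with a unique optimal LP solution, on which it holds however ties are broken.*

1. *For every $\gamma\ge1$, the expected cost of $A_1(\gamma)$ exceeds $1.489\,\mathrm{OPT}$.*
2. *The cost of $A_2$, and the expected cost of $A_1(\gamma)$ for every $\gamma\ge1$, exceed $1.47\,\mathrm{OPT}$.*
3. *The expected cost of the algorithm of [11], with the distribution given there, exceeds $1.481\,\mathrm{OPT}$.*

By the first statement, the route proposed in [3] does not lead to 1.463, and Li's theorem is false without $A_2$. By the second, no choice of distribution and no sharper analysis can bring the constant in that theorem to 1.47. By the third, Li's analysis of his own distribution loses less than 0.007. We complement the lower bounds for $A_1(\gamma)$ as follows.

**Theorem 2.** *For $1<\gamma\le2$, the approximation ratio of $A_1(\gamma)$ is exactly $\max\{\gamma,1+e^{-1}+e^{-\gamma}\}$, and the best fixed $\gamma\ge 1$ gives $1.5749\ldots$. There is a distribution of $\gamma$ for which $A_1(\gamma)$ is a 1.52-approximation.*

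We do not determine the optimal constants for random $\gamma$. They lie in $[1.47,1.488]$ with $A_2$ and in $[1.489,1.52]$ without it. Our lower bounds concern the algorithms of Section 2. They do not cover other clustering rules, derandomization, or added steps such as greedy augmentation.

Section 2 recalls the two algorithms. We prove Theorem 1 in Section 3 and Theorem 2 in Section 4.

## 2. Review of the Algorithms $A_1(\gamma)$ and $A_2$

We allow clients to have positive rational weights $w_j$. After all weights and facility costs are multiplied by a common integer, a client of weight $w_j$ stands for $w_j$ co-located clients.

The algorithm $A_1(\gamma)$ starts from an optimal solution of

$$\min\ \sum_i f_iy_i+\sum_{i,j}w_jd(j,i)x_{i,j}\qquad\text{s.t.}\quad \sum_i x_{i,j}=1\ \ \forall j,\qquad 0\le x_{i,j}\le y_i\ \ \forall i,j .$$

Let $F^*$ and $C^*$ be its facility and connection costs, and let $\mathrm{LP}=F^*+C^*$. The *volume* of facility $i$ is $\gamma y_i$. The *close facilities* $\mathcal F_j^C$ of client $j$ are its nearest facilities of total volume 1. Facilities are split into co-located pieces where necessary, so that each piece has volume at most 1 and each $\mathcal F_j^C$ consists of whole pieces. The *key* of $j$ is the maximum distance from $j$ to $\mathcal F_j^C$ plus the volume-weighted average distance.

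The algorithm repeatedly makes a remaining client $j$ of smallest key a *cluster center*, and removes all clients whose close facilities meet the *cluster* $\mathcal F_j^C$. In each cluster it independently opens exactly one facility, using the volumes as probabilities. Each facility outside the clusters opens independently, with probability equal to its volume. Clients use their nearest open facilities.

The algorithm $A_2$ raises a time $t$ from 0. An unconnected client $j$ bids $w_j(t-d(j,i))^+$ on each closed facility $i$. A client connected at distance $r$ bids $w_j(r-d(j,i))^+$. When the bids on $i$ reach $f_i$, it opens, and the clients with positive bids connect or switch to it. An unconnected client also connects when $t$ reaches its distance to an open facility. Every opening is paid for exactly by the bids, which gives the following identity.

**Claim 3** ([9, 10]). *The cost of $A_2$ is the weighted sum of the times at which the clients first connect.*

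Let $h_j(p)$ be the smallest radius within which client $j$ sees $y$-value at least $p$. The *characteristic function* of [11] is $h=\sum_jw_jh_j$. We need the next lemma only in Section 4.

**Lemma 4** ([11, Lemma 20]). *For $1<\gamma\le2$, the expected cost of $A_1(\gamma)$ is at most*

$$\gamma F^*+\int_0^1h(p)\gamma e^{-\gamma p}\,dp+e^{-\gamma}\left(\gamma\int_0^1h(p)\,dp+(3-\gamma)h(1/\gamma)\right).$$

## 3. Hard Instances for $A_1(\gamma)$ and $A_2$

It was observed in [3, 11] that the critical clients for the analysis see just under $1/\gamma$ of their fractional facilities at one distance and the rest at a larger one. Three obstacles separate this observation from a hard instance.

1. The LP must return the intended fractional solution, and yet OPT must be close to LP.
2. The costly clients must fail to be cluster centers for many values of $\gamma$ at once. A center placed near a client to hurt it at a large $\gamma$ brings new facilities, which help it at a small $\gamma$.
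3. The greedy algorithm must be misled without disturbing the LP solution.

In Section 3.1 we add light clients that fix the LP solution, and decoy facilities that only $A_2$ opens. The use of private decoys follows the tight examples of [9]. In Section 3.2 we overcome the second obstacle with a center that uses only the client's own facilities, in a different order. In Section 3.3 we mix the resulting blocks, in the way the adversary of Li's 0-sum game mixes threshold functions.

### 3.1. From Schemes to Instances

**Definition 5** (scheme). An *$N$-scheme* consists of clients, each labeled *main* or *auxiliary*, and facilities. Client $j$ has a weight $w_j$ and an ordered list $L_j$ of $N$ distinct facilities. It is joined to them by edges of non-negative, non-decreasing lengths, the last of which is $r_j$. It also has numbers $v_j,t_j$ with $r_j\le v_j\le t_j\le4$. All data are rational, and every facility is on some list. With $d$ the shortest-path distance, we require the following.

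* **(S1)** If $i\in L_j$, then $d(j,i)$ is the length of the edge $ji$. Otherwise $d(j,i)\ge t_j$.
* **(S2)** $t_j\le d(j,k)+r_k$ for all clients $k\ne j$.
* **(S3)** For every facility $i$ and every $t$,
$$\sum_{j:\,i\in L_j,\ t_j\ge t}w_j(t-r_j)^+\ \le\ \sum_{j:\,i\in L_j}w_j(v_j-r_j).$$

The $v_j$ will be dual values, and the $t_j$ will be connection times in $A_2$. Multiplying all weights by a constant and taking disjoint unions both preserve schemes.

We turn a scheme into an instance in three steps. Let $N$ be large and put $\epsilon=1/N$. The small rationals $\eta,\delta>0$ are chosen below.

*Anchors.* Add to the scheme two clients of weight $\epsilon$, each with a list of $N$ new facilities at length 0 and with $v_j=t_j=0$. Let $z_1,z_2$ be the first facilities of their lists. Let $\mathcal F_0$ be the set of all listed facilities, and let $W$ be the total client weight.

*Decoys.* Attach a new facility $o_j$ to each client $j$ by an edge of length $r_j$, and give it cost $w_j(t_j-r_j+2\delta)$. Define

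$$d'(j,i)=\begin{cases}d(j,i)+\epsilon+\delta_{j,i}& i\in L_j,\\ r_j+\epsilon& i=o_j,\\ \min\{d(j,i),10\}+2\epsilon&\text{otherwise.}\end{cases}$$

Here $\delta_{j,i}$ increases strictly along $L_j$. It lies in $(\delta/2,\delta)$ for main clients and in $(0,\delta/2)$ for the others. Put $v_j'=v_j+\epsilon+\delta$, and give $i\in\mathcal F_0$ the base cost

$$f_i^0=\sum_{j:\,i\in L_j}w_j\bigl(v'_j-d'(j,i)\bigr)\ \ge\sum_{j:\,i\in L_j}w_j\bigl(v_j-d(j,i)\bigr).$$

*Pins.* For each $z\in\{z_1,z_2\}$ and each $N$-element set $A$ with $z\in A\subseteq\mathcal F_0$, add a client of weight $\eta$, called a pin. Its distance is $10+\epsilon$ to $z$, $10+2\epsilon$ to the rest of $A$, and $10+3\epsilon$ to all other facilities. For this pin, add $\eta\epsilon/2$ to the cost of every facility in $A$, and a further $\eta\epsilon$ to the cost of $z$.

Choose $\eta$ so that the pins have total weight at most $\epsilon$. Then choose $\delta<\epsilon/2$ with $2\delta W<\eta\epsilon/2$.

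Each client–facility distance is the value of a pseudometric plus a number in $[\epsilon,3\epsilon]$. Hence no alternating path of three or more edges is shorter than the direct distance, and the distances extend to a metric. By (S1) and (S2), every client $j$ other than a pin satisfies

$$d'(j,i)\ge t_j+2\epsilon\qquad\text{for all } i\notin L_j\cup\{o_j\}.\tag{1}$$

**Lemma 6.** *The LP has a unique optimal solution. In it, $y_i=1/N$ on $\mathcal F_0$, the decoys have value 0, and each client $j$ of the scheme is spread evenly over $L_j$.*

*Proof.* Call this vector $y^*$. Optimizing over $x$ makes the objective a function of $y$, which we split into two parts.

The first part is the objective without the pins and without their additions to the facility costs. The dual constraints of that LP are $\sum_jw_j(v'_j-d'(j,i))^+\le f_i$. By (1), the vector $v'$ satisfies them with equality on $\mathcal F_0$ and strictly on the decoys. Spreading each $j$ evenly over $L_j$ with $y=y^*$ costs exactly $\sum_jw_jv_j'$. So $y^*$ minimizes the first part, and by complementary slackness every minimizer vanishes on the decoys.

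In the second part, the pin $(z,A)$ contributes $\eta$ times

$$10+\epsilon+\epsilon\bigl[(1-y_z)^++y_z\bigr]+\epsilon\bigl[(1-y(A))^++y(A)/2\bigr].$$

This is minimized exactly when $y_z\le1$ and $y(A)=1$. So $y^*$ minimizes both parts, and every optimum must do the same. Exchanging one element of $A$ shows that an optimum is constant on $\mathcal F_0\setminus\{z_1\}$ and on $\mathcal F_0\setminus\{z_2\}$. It therefore equals $y^*$.

Finally, each client has $N$ facilities of $\mathcal F_0$ that are strictly nearer than the rest of $\mathcal F_0$. This determines $x$. $\square$

**Lemma 7.** *The cost of $A_2$ is at least $\sum_jw_jt_j$, summed over the clients of the scheme.*

*Proof.* We show by induction over the events up to time 5 that only decoys open, and that $j$ first connects at time $t_j+\epsilon+2\delta$, to $o_j$. Claim 3 then gives the lemma.

Pins do not bid before time 10. By (1) and $2\delta<\epsilon$, client $j$ neither reaches nor bids on a facility outside $L_j\cup\{o_j\}$. So, as long as $\mathcal F_0$ stays closed, $j$ alone pays for $o_j$ and opens it at the stated time.

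Consider $i\in\mathcal F_0$ at time $t+\epsilon+2\delta$, and a client $j$ with $i\in L_j$. If $j$ is connected, it bids at most $w_j(r_j-d(j,i))$. Otherwise $t_j\ge t$, and it bids at most
$$w_j\bigl(r_j-d(j,i)+(t-r_j)^++2\delta\bigr).$$
By (S3), the bids total at most $f_i^0+2\delta W$. The cost of $i$ is at least $f_i^0+\eta\epsilon/2$, so $i$ stays closed. $\square$

From now on, $\Gamma\ge5$ is a fixed constant, $W$ stays bounded, and $o(1)$ refers to $N\to\infty$, uniformly in $\gamma$.

**Claim 8.** *For every $\gamma\ge1$, the expected facility cost of $A_1(\gamma)$ is at least $(1-o(1))\min\{\gamma,\Gamma\}F^*$. For $\gamma\le\Gamma$, the following also hold.*

1. *For a client $j$ of the scheme, $\mathcal F_j^C$ consists of the first $N/\gamma$ facilities of $L_j$, the last possibly in part.*
2. *An auxiliary client has a smaller key than a main client with the same sequence of lengths.*
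3. *No pin becomes a cluster center, and no decoy opens.*
4. *A set of volume $V\le\Gamma$ outside the clusters stays entirely closed with probability $e^{-V}-o(1)$.*

*Proof.* The pieces of a facility of $\mathcal F_0$ fall into independent groups, within which openings are mutually exclusive. So the facility opens with probability at least $1-e^{-\gamma/N}$, which gives the first assertion.

Items 1 and 2 follow from Lemma 6 and the choice of $\delta_{j,i}$. An anchor shares close facilities only with pins, whose keys are larger. So both anchors become centers, and through $z_1$ and $z_2$ they remove all pins. Decoys have volume 0. Item 4 holds because the pieces are independent and have volume at most $\Gamma/N$. $\square$

### 3.2. Lower-Bounding the Costs on Two Kinds of Blocks

We take $N$ to be a perfect square such that $qN$ is an integer for every $q$ in use.

**Definition 9** (threshold block). The block $B(a,q,f)$ has rational parameters of one of two types:

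* $a=0$, $f=0$ and $0<q<1$; or
* $a=1/2$, $0<f\le1$ and $1/2\le q<1$.

Put $Q=qN$, $b=a+1$ and $b'=b-N^{-1/2}$. The facilities are a *link* $\ell$ and disjoint ordered sets $X,Y,X',Y'$ of sizes $Q$, $N-Q-1$, $Q-1$ and $N-Q$. Every client has weight $1/N$.

* There are $N$ main clients. Each lists $X$ at length $a$, then $\ell$ and $Y$ at length $b$. The $k$-th has $v_j=b+f$ and $t_j=b+\min\{1,fN/k\}$.
* An auxiliary *blocker* lists $X'$ at length $a$, then $\ell$ and $Y'$ at length $b'$.
* If $a=1/2$, there is also an auxiliary *helper*. At length $a$ it lists the first facility of $X$, then $Y$, then the next $2Q-N$ facilities of $X$. At length $b$ it lists $\ell$, then the rest of $X$.

The auxiliary clients have $v_j=t_j=r_j$.

The helper has the same facilities and the same sequence of lengths as a main client.

**Claim 10.** *$B(a,q,f)$ is a scheme.*

*Proof.* The blocker and $X'\cup Y'$ form a tree attached to the rest at $\ell$. If $a=0$, the other clients have identical lists, so every edge is a shortest path. If $a=1/2$, the same conclusion holds because all lengths lie in $[1/2,3/2]$. An unlisted facility is at distance at least $b+b'+a\ge t_j$. This proves (S1).

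For two clients other than the blocker, $d(j,k)+r_k\ge2a+b\ge t_j$. For a pair containing the blocker, $d(j,k)=b+b'\ge t_j$. This proves (S2).

Auxiliary clients contribute 0 to both sides of (S3). If exactly $k\ge1$ main clients have $t_j\ge t$, then $t-b\le fN/k$. They contribute at most $f$ to the left side, and the main clients contribute $f$ to the right side. $\square$

**Lemma 11.** *For $1\le\gamma\le\Gamma$, the expected connection cost of a main client of $B(a,q,f)$ in $A_1(\gamma)$ is at least $c_{a,q}(\gamma)-o(1)$, where*

$$c_{a,q}(\gamma)=\begin{cases}a+e^{-\gamma q}+e^{-\gamma}(2a+2-\gamma q)&\gamma q<1,\\[2pt] a+2a\gamma(1-q)e^{1-\gamma}&\gamma q\ge1.\end{cases}\tag{2}$$

*Proof.* Suppose $\gamma q<1$, so that $N/\gamma>Q$. All of $\ell$ is close to the blocker, and some of it is close to every other client of the block. Up to the common shift $2\epsilon$ and an error of at most $2\delta$, the other clients have key $2b-\gamma q$, while the blocker's key is at most $2b-\gamma q+\gamma/N-N^{-1/2}$. So the blocker is the only center of the block, and $X\cup Y$ is sampled independently.

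A main client always pays at least $a$. With probability $e^{-\gamma q}-o(1)$ all of $X$ is closed, and it pays at least $b$. With probability $e^{-\gamma}-o(1)$ all of $X\cup Y\cup\{\ell\}$ is closed. It then pays at least $b+b'+a$, and at least $b+2b'$ unless the cluster chose a facility of $X'$. That choice has conditional probability $\gamma q+o(1)$. Up to $o(1)$, the expected cost is therefore at least

$$a+e^{-\gamma q}+e^{-\gamma}\bigl[(b+a)+(1-\gamma q)\bigr]=c_{a,q}(\gamma).$$

Now suppose $\gamma q\ge1$. There is nothing to prove if $a=0$, so let $a=1/2$. The close facilities of the helper and of the main clients lie in $X\cup Y$, and they include the first facility of $X$. By Claim 8, the helper becomes a center and removes the main clients.

The helper's cluster meets $X$ in volume $s+o(1)$, where $s=(1-\gamma(1-q))^+$. The rest of $X$ is sampled independently. So all of $X$ is closed with probability $(1-s)e^{-(\gamma q-s)}+o(1)$, and in that event a main client pays at least $a+1$. If $\gamma(1-q)\le1$, the main term of this probability equals $\gamma(1-q)e^{1-\gamma}$. Otherwise it equals $e^{-\gamma q}$, which is no smaller, because $u\le e^{u-1}$ for $u=\gamma(1-q)$. $\square$

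The second block is the one on which $A_2$ does worst. Define
$$\tau(u)=1+\min\Bigl\{2,\ \frac6{u+2},\ \frac4u\Bigr\}\qquad(0<u\le5).$$

**Definition 12** (star block). The block $S$ consists of $T=\sqrt N$ stars and two auxiliary blockers. Each star has its own set $H$ of $N-1$ facilities, its own links $\ell_1,\ell_2$, and the following main clients.

* There are $N$ *early* clients of weight $5/(NT)$. Each lists $\ell_1$ and then $H$, all at length 1. The $k$-th has $v_j=7/5$ and $t_j=\tau(5k/N)$.
* There is one *late* client of weight $2/T$. It lists $\ell_2$ and then $H$, all at length 2, and has $v_j=3$ and $t_j=4$.

For $m=1,2$, blocker $m$ lists the links $\ell_m$ of all stars and then $N-T$ private facilities, all at length $m$. Blocker 1 has weight $5/T$ and $v_j=t_j=7/5$. Blocker 2 has weight $2/T$ and $v_j=t_j=3$.

Each blocker pays about half the cost of each of its links, which keeps $A_2$ from opening them. Since all stars share the blockers, their weight is negligible.

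**Claim 13.** *$S$ is a scheme.*

*Proof.* We have $\tau\ge9/5$, so $v_j\le t_j$. All edges at client $j$ have length $r_j$, and all lengths are at least 1. So a path of three or more edges from $j$ has length at least $r_j+2$. Likewise $d(j,k)+r_k\ge r_j+2$. As $t_j\le r_j+2$, (S1) and (S2) follow.

For (S3), multiply the weights by $T$ and fix a star. Let $u$ be the weight of its early clients with $t_j\ge t$. If $u>0$, then $t\le\tau(u)$, so
$$u(t-1)\le4\qquad\text{and}\qquad u(t-1)+2(t-2)\le4.$$
If $u=0$, only the late client can contribute, and its term is at most 4. In both cases, the main clients of the star contribute at most 4 in total to the left side.

For a facility of $H$, the right side is $5\cdot\frac25+2=4$. For a link it is $2+2=4$, which suffices when $t$ exceeds the $t_j$ of the link's blocker. For smaller $t$, all clients listing the link have $t\le v_j$, so the inequality holds term by term. It also holds term by term for the private facilities. $\square$

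**Lemma 14.** *For $1\le\gamma\le\Gamma$, the expected connection cost of $S$ in $A_1(\gamma)$ is at least $9(1+2e^{-\gamma})-o(1)$.*

*Proof.* Since $N/\gamma\ge T$, each link is close to every client that lists it. In increasing order of keys we have blocker 1, the early clients, blocker 2, and the late clients. The blockers have disjoint lists, so both become centers, and they remove all main clients.

In a given star, all of $H\cup\{\ell_1,\ell_2\}$ is therefore closed with probability $e^{-\gamma}-o(1)$. Every other facility of the block is reached through a link and a blocker. An early client then pays at least 3. A late client pays at least $2+4$ through $\ell_2$ and at least $4+2$ through $\ell_1$. So in this event every main client pays at least $3r_j$, and it always pays at least $r_j$. Finally, $\sum w_jr_j=5+4=9$ over the main clients. $\square$

**Lemma 15.** *Consider the instance built from a fixed weighted disjoint union of blocks. It has $\mathrm{OPT}=\mathrm{LP}+o(1)$. Up to $o(1)$, each block contributes its weight times the following amounts, where $1\le\gamma\le\Gamma$ and $0\ln(1/0)=0$.*

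| Block | LP | $F^*$ | Expected cost of $A_1(\gamma)$, at least | Cost of $A_2$, at least |
|---|---|---|---|---|
| $B(a,q,f)$ | $a+1+f$ | $q+f$ | $\gamma(q+f)+c_{a,q}(\gamma)$ | $a+1+f+f\ln(1/f)$ |
| $S$ | $13$ | $4$ | $4\gamma+9+18e^{-\gamma}$ | $15+6\ln2+4\ln\frac54>20.0514$ |

*Proof.* The auxiliary clients, anchors and pins have total weight $o(1)$. By Lemma 6, up to a total error of $o(1)$, a main client contributes $w_jv_j$ to LP and $w_j$ times its average list length to $C^*$. This gives the columns for LP and $F^*$.

Now open one facility of $X$ in each threshold block, and one facility of $H$ in each star. Connect to it the clients that list it. By the definition of $f_i^0$, this costs $\sum w_jv'_j+o(1)$, summed over those clients. Blockers and anchors use their decoys, and pins use any open facility, at total cost $o(1)$. Hence $\mathrm{OPT}\le\mathrm{LP}+o(1)$.

The column for $A_1(\gamma)$ follows from Claim 8 and Lemmas 11 and 14. The column for $A_2$ follows from Lemma 7, since $\sum w_jt_j$ tends to
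$$b+\int_0^1\min\{1,f/u\}\,du\qquad\text{and}\qquad 8+\int_0^5\tau(u)\,du$$
for the two kinds of blocks. $\square$

### 3.3. An Explicit Strategy for the Adversary

We use two unions of blocks, with the weights in Table 1.

* Instance $I_1$ uses $B(0,q,0)$ for the rows with $q<1/2$, and $B(\frac12,q,\frac{19}{30})$ for the other rows. Up to $o(1)$, it has $\mathrm{LP}=977.4$ and $F^*=520.21$.
* Instance $I_2$ uses the blocks $B(\frac12,q,\frac9{20})$, together with $S$ at weight 100. Up to $o(1)$, it has $\mathrm{LP}=1627.6$ and $F^*=569.83$.

Writing $\omega_1(q)$ and $\omega_2(q)$ for the weights, the bounds of Lemma 15 for $A_1(\gamma)$ become

$$\Psi_1(\gamma)=520.21\gamma+\sum_{q<1/2}\omega_1(q)\,c_{0,q}(\gamma)+\sum_{q\ge1/2}\omega_1(q)\,c_{1/2,q}(\gamma),$$

$$\Psi_2(\gamma)=569.83\gamma+900+1800e^{-\gamma}+\sum_q\omega_2(q)\,c_{1/2,q}(\gamma).$$

| $q$ | $\omega_1(q)$ | $\Psi_1(1/q)$ | $\omega_2(q)$ | $\Psi_2(1/q)$ |
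|---|---|---|---|---|
| 0.44 | 49 | 1456.1 | 0 | |
| 0.45 | 44 | 1456.6 | 0 | |
| 0.46 | 40 | 1456.6 | 0 | |
| 0.47 | 37 | 1456.6 | 0 | |
| 0.48 | 34 | 1456.8 | 0 | |
| 0.49 | 31 | 1457.0 | 0 | |
| 0.50 | 47 | 1457.3 | 0 | |
| 0.51 | 44 | 1456.2 | 0 | |
| 0.52 | 39 | 1456.1 | 13 | 2399.3 |
| 0.53 | 33 | 1456.2 | 28 | 2393.3 |
| 0.54 | 29 | 1456.1 | 24 | 2393.2 |
| 0.55 | 25 | 1456.1 | 21 | 2393.2 |
| 0.56 | 21 | 1456.2 | 17 | 2393.4 |
| 0.57 | 19 | 1456.0 | 14 | 2393.4 |
| 0.58 | 29 | 1456.2 | 21 | 2393.4 |
| 0.60 | 21 | 1456.1 | 14 | 2393.2 |
| 0.62 | 21 | 1456.0 | 12 | 2393.1 |
| 0.65 | 20 | 1455.9 | 4 | 2393.3 |

*Table 1: The weights, and the values of $\Psi_1,\Psi_2$ at their discontinuities, evaluated from (2) to within 0.1. The weights sum to 583 and 168.*

**Lemma 16.** *For all $\gamma\ge1$, we have $\Psi_1(\gamma)\ge1455.6$ and $\Psi_2(\gamma)\ge2393$.*

*Proof.* There are two cases.

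1. $\gamma\ge1/0.65$. Here $e^{-\gamma}<0.215$ and $qe^{-\gamma q}\le1/(e\gamma)<0.24$. If $\gamma q<1$, then
$$c_{a,q}'(\gamma)=-qe^{-\gamma q}-e^{-\gamma}(2a+2+q-\gamma q)\ge-0.24-3\cdot0.215=-0.885.$$
If $\gamma q>1$, then $c'_{a,q}(\gamma)=-2a(1-q)(\gamma-1)e^{1-\gamma}\ge-1/e$. So, between discontinuities,
$$\Psi_1'\ge520.21-583\cdot0.885>0,\qquad\Psi_2'\ge569.83-387-168\cdot0.885>0.$$
Both functions are right-continuous. Their minima on this range therefore occur at points listed in Table 1.

2. $1\le\gamma<1/0.65$. Every block is in the first case of (2), so
$$\Psi_1=520.21\gamma+174+(1514-299.81\gamma)e^{-\gamma}+\sum_q\omega_1(q)e^{-\gamma q},$$
$$\Psi_2=569.83\gamma+984+(2304-94.23\gamma)e^{-\gamma}+\sum_q\omega_2(q)e^{-\gamma q}.$$
Both second derivatives exceed $1514e^{-\gamma}>300$. Hence $\Psi_m(\gamma)\ge\Psi_m(g)-\Psi_m'(g)^2/600$ for any $g$ in this range. Direct evaluation gives
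$$\Psi_1(1.35)>1455.75,\quad|\Psi_1'(1.35)|<7,\qquad\Psi_2(1.46)>2393.15,\quad|\Psi_2'(1.46)|<4,$$
and the bounds follow. $\square$

*Proof of Theorem 1.* Take $\Gamma=5$ and $N$ large. The LP optimum is unique by Lemma 6, and no step above depends on how ties are broken. For $\gamma>5$, Claim 8 bounds the expected facility cost below by $(5-o(1))F^*$, which exceeds $1.7\,\mathrm{OPT}$ on both $I_1$ and $I_2$. For $\gamma\le5$ we apply Lemmas 15 and 16.

The first statement holds on $I_1$, since $1455.6/977.4>1.489$.

On $I_2$, up to $o(1)$, the cost of $A_2$ is at least
$$2005.14+168\left(1.95+0.45\ln\tfrac{20}9\right)>2393.$$
Since $2393/1627.6>1.47$, the second statement holds on $I_2$.

For the third statement we use $S$ alone. The distribution of [11] puts mass $0.503357$ on $\gamma=1.479311$ and density $0.560365$ on $(1.479311,\,2.016569)$. It runs $A_2$ with the remaining probability, which exceeds $0.1955$. Over the part on which $A_1$ is run, the integrals of $\gamma$, $1$ and $e^{-\gamma}$ exceed $1.2708$, $0.8044$ and $0.1677$. Up to $o(1)$, the expected cost is therefore at least
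$$4(1.2708)+9(0.8044)+18(0.1677)+0.1955(20.0514)>19.26>1.481\cdot13.\qquad\square$$

## 4. The Ratio of $A_1(\gamma)$ without $A_2$

We combine Lemma 4 with the dual bound on connection distances, which was used in [6, 13]. Define

$$\kappa(\gamma,q)=\gamma q+e^{-\gamma q}+e^{-\gamma}(2-\gamma q),\qquad K(\gamma,q)=\kappa(\gamma,q)-(3-\gamma)e^{-\gamma}\,\mathbf 1[\gamma q\ge1].$$

The function $\kappa$ is convex in $q$, and $K(\gamma,1)=\gamma$.

**Lemma 17.** *If $\gamma$ is drawn from a distribution on $(1,2]$, the expected cost of $A_1(\gamma)$ is at most $\mathrm{LP}\cdot\sup_{0\le q\le1}\mathbb E\,K(\gamma,q)$.*

*Proof.* Let $v$ be an optimal dual solution. By complementary slackness, $x_{i,j}>0$ implies $d(j,i)\le v_j$. Hence $h(1)\le\sum_jw_jv_j=\mathrm{LP}$.

On $(0,1]$, write the non-decreasing step function $h$ as $\sum_l\lambda_l\mathbf 1[p>q_l]$, with $\lambda_l\ge0$ and $0\le q_l<1$. Add a term with $q_l=1$ and $\lambda_l=\mathrm{LP}-h(1)$. Then $\sum_l\lambda_l=\mathrm{LP}$ and $C^*=\sum_l\lambda_l(1-q_l)$, so $F^*=\sum_l\lambda_lq_l$. Substituting into Lemma 4 gives the bound $\sum_l\lambda_lK(\gamma,q_l)$. $\square$

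*Proof of Theorem 2.* Fix $\gamma\in(1,2]$. The function $K(\gamma,\cdot)$ is convex on $[0,1/\gamma)$ and on $[1/\gamma,1]$, and it jumps down at $1/\gamma$. Its supremum is thus the largest of $1+2e^{-\gamma}$, $1+e^{-1}+e^{-\gamma}$ and $\gamma$. The first is smaller than the second, which proves the upper bound.

For the lower bound, let $\gamma\ge1$ be arbitrary, take $\Gamma\ge\gamma$, and use $B(0,q,0)$ alone. By Lemma 15, the ratio is at least $\gamma q+c_{0,q}(\gamma)$. Letting $q\uparrow1/\gamma$ gives $1+e^{-1}+e^{-\gamma}$, and letting $q\uparrow1$ gives at least $\gamma$. The maximum of the two is smallest when they are equal, at $\gamma=1.5749\ldots$.

For the last assertion, let $\gamma=1.3$ with probability $0.4$, and otherwise let $\gamma$ be uniform on $[1.3,2]$, so that its density there is $6/7$. The function $G(q)=\mathbb E\,\kappa(\gamma,q)$ is convex, and integration gives
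$$G(0)<1.4533,\qquad G(\tfrac12)<1.5159,\qquad G(\tfrac35)<1.5686,\qquad G(\tfrac{10}{13})<1.6780.$$
We bound $\mathbb E\,K(\gamma,q)$ in three cases.

1. $0\le q\le1/2$. Here $\mathbb E\,K\le G<1.516$ by convexity.

2. $1/2\le q\le10/13$. Here $\mathbb E\,K\le G-\frac67R$, where
$$R(q)=\int_{1/q}^2(3-\gamma)e^{-\gamma}\,d\gamma=(2-1/q)e^{-1/q}.$$
We have $R'(q)=g^2(3-g)e^{-g}$ with $g=1/q$. This expression decreases in $g$ on $[1.3,2]$, so $R$ is convex. Replace $R$ by its tangent at $5/9$ on $[\frac12,\frac35]$, and by its tangent at $2/3$ on $[\frac35,\frac{10}{13}]$. The resulting upper bound is convex on each interval, so it suffices to check the endpoints. There the first tangent exceeds $-0.0027$ and $0.0616$, and the second exceeds $0.0613$ and $0.1887$. All four values of the upper bound are below $1.519$.

3. $10/13\le q\le1$. Here $\mathbb E\,K$ is $G$ minus a constant, and so is convex. It is below $1.519$ at the left endpoint and equals $\mathbb E\,\gamma=1.51$ at the right endpoint.

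Theorem 2 now follows from Lemma 17. $\square$
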